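\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\In}{\mathcal{I}_{\mathbf n}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{\textbf{Optimal rates of prediction for spatial data with dependent covariates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
The double $k$-nearest neighbors predictor of Ahmed, Ndiaye, Attouch and Dabo-Niang recovers the regression function but not the noise at the prediction site. We study how fast the response itself can be predicted. For a stationary noise, the rate solves a fixed point equation for a kriging variance. With two or more strongly mixing covariates, a filtered nearest neighbors predictor attains it almost completely, up to a factor which is logarithmic under exponential mixing. A second predictor attains it in probability as soon as the pairwise mixing coefficients are summable. A corresponding lower bound holds for every stationary Gaussian noise. When the spectral density has a zero, we find the minimax exponent for every polynomial rate of pairwise mixing. We also give a necessary and sufficient condition for almost complete prediction.

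\section{Introduction}
Predicting a variable at an unsampled site, from its values elsewhere and from covariates, is a basic task of spatial statistics. Kriging solves it when the mean is linear in the covariates. Nonparametric methods for mixing fields go back to Tran \cite{tran}, and were applied to prediction in \cite{biau,dabo}.

Ahmed, Ndiaye, Attouch and Dabo-Niang \cite{src} consider the model $Y_i=r(X_i)+\eps_i$ on a box of $n$ sites of the $N$-dimensional lattice, with $d$ covariates and $r$ Lipschitz. Their predictor at $s_0$ selects the $k'$ nearest sites and, among them, the $k$ nearest covariates. Their Theorem~1 and Corollary~1 state that, under polynomial mixing, its error tends to zero almost completely (a.co.) at the rate
\begin{equation}\label{old}
(k/k')^{1/d}+(\log n/k)^{1/2}.
\end{equation}
What their lemmas bound is the distance from the predictor to $r(X_{s_0})$. The distance to $Y_{s_0}$ also contains $\eps_{s_0}$, which that predictor leaves untouched. Moreover, \eqref{old} is never of smaller order than Stone's rate $(\log n/n)^{1/(d+2)}$ \cite{stone}.

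Later results for random fields \cite{kurisu,yuan,bouka} widen the dependence and sampling assumptions, but their target is still $r$ and their benchmark is the rate for independent data. For independent covariates, and under conditions on the covariance, Yang \cite{yang} showed that the minimax rate for $r$ is the worse of that benchmark and a rate set by the dependence. Prewhitening improves the asymptotic variance of kernel estimators \cite{xiao,martins}. Generalized least squares versions of forests and neural networks are studied in \cite{saha,zhan}. When $r$ is known and the whole lattice is observed, Kolmogorov's formula \cite{kolm} gives the linear interpolation variance $1/\int F^{-1}$, where $F$ is the spectral density of the noise. We know of no published minimax rate for $|\widehat Y_{s_0}-Y_{s_0}|$ with $r$ unknown and dependent covariates.

The present paper obtains such rates.
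\begin{itemize}
\item The second term of \eqref{old} can be multiplied by the size of the kriging residuals of the noise. The noise may be arbitrary, and the bound extends to $Y_{s_0}$ itself (Theorem~\ref{t1}). For a stationary noise this leads to a rate $\tau$, defined in \eqref{tau}.
\item In probability, the rate $\tau$ needs only stationary covariates with summable pairwise mixing coefficients, and no densities (Theorem~\ref{t2}). Its exponent cannot be improved, even for independent covariates (Theorem~\ref{t3}).
\item For Gaussian noise with Lipschitz $F$, the conclusion stated in \cite[Theorem~1]{src} can be achieved exactly when $\int(F+t)^{-1}$ grows faster than $\log(1/t)$ (Theorem~\ref{t4}).
\item If $F(\lambda)\asymp\|\lambda\|^{2a}$ with $2a>N$, and the covariates are pairwise mixing with exponent $\theta\ge0$, the minimax rate is $n^{-\gamma}$ up to logarithms (Theorem~\ref{t6}), where
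\begin{equation}\label{gamma}
\gamma=\frac{2a-N}{2ad+2N+d(N-\theta)_+}.
\end{equation}
\end{itemize}

Section~\ref{s2} constructs the predictors and Section~\ref{s3} states the main results. Section~\ref{s4} chooses the filter from the data. Section~\ref{s5} treats two cases and Section~\ref{s6} discusses the limits of the results. The proofs are in the Appendix.

\section{Modelling and constructing the predictors}\label{s2}
Let $\In=\prod_{l\le N}\{1,\dots,n_l\}$, with bounded ratios $n_l/n_{l'}$, and $n=n_1\cdots n_N$. We assume that
\[
Y_i=r(X_i)+\eps_i,\qquad X_i\in D=[0,1]^d,\qquad i\in\mathbb Z^N,
\]
where $r$ is $1$-Lipschitz and, as in \cite{src}, the fields $X$ and $\eps$ are independent. Their laws may depend on $\mathbf n$. We observe $X$ on $\In$ and $Y$ on $\In\setminus\{s_0\}$. The site $s_0$ is at distance at least $cn^{1/N}$ from the boundary.

Distances between sites use the maximum norm $|\cdot|$, and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ depend only on $d$, $N$ and the constants in the assumptions. All statements are for large $n$. Since $\sum_{\mathbf n}n^{-2}<\infty$, a bound which fails with probability $O(n^{-2})$ holds a.co.

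\subsection*{The filtered $k$-NN predictor}
A \emph{filter} of range $\ell$ is a real symmetric array $w=(w_j)_{|j|\le\ell}$ with $w_0=1$ and nonnegative Fourier transform. Thus $|w_j|\le1\le\|w\|$. We write $(w*y)_i=\sum_jw_jy_{i+j}$. The \emph{trivial} filter has $w_j=0$ for $j\ne0$.

Let $b\ge1$ be an integer, to be thought of as the dependence range of the covariates, and put
\[
\Lambda=(2b+1)^N\lceil\log n\rceil,\qquad q=\Lambda^3,\qquad \rho=(k/k')^{1/d}.
\]
Take $\ell\le c_*(n/q)^{1/N}$ and $k'\le c_*n$, with $c_*$ a small constant. Let $\V$ consist of the $k'$ sites nearest to $s_0$ among those with $|i-s_0|>\ell$. Let $(\pi_i)_{i\in\V}$ be the weights given by a spatial kernel $K_2$, normalized to sum to one. Choose cubes $I_1,\dots,I_{2q}$ of $m\asymp n/q$ sites each, so that the $\ell$-neighborhoods of $I_1,\dots,I_{2q}$ and of $\V\cup\{s_0\}$ lie in $\In$, at mutual distances greater than $3b$. This is possible under (H4) below.

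We first build a pilot estimate. Divide $D$ into $p=h^{-d}$ cells of side $h$, the largest power of $1/2$ not exceeding $\Lambda^{-5}\rho$. Let $w^t$ be trivial for $t\le q$ and equal to $w$ for $t>q$. Starting from $\tilde r_0=0$, set $R^t=w^t*(Y-\tilde r_{t-1}(X))$ and
\[
\tilde r_t(x)=\tilde r_{t-1}(x)+\frac{p}{\Lambda m}\sum_{i\in I_t}\mathbb I\{X_i\text{ is in the cell of }x\}\,(R^t_i-\bar R^t),\qquad t\le 2q,
\]
where $\bar R^t$ is the mean over $I_t$. For $i\in\V\cup\{s_0\}$, predict the noise by
\[
\hat\eps_i=\text{const}-\sum_{j\ne0}w_j\{Y_{i+j}-\tilde r_{2q}(X_{i+j})\},
\]
with the constant fixed by $\sum_\V\pi_i\hat\eps_i=0$. Let $H_x$ be the distance from $x$ to its $k$-th nearest neighbor among $(X_i)_{i\in\V}$. With $0/0=0$, define
\begin{equation}\label{pred}
\hat r(x)=\frac{\sum_\V\pi_iK_1\big(\frac{x-X_i}{H_x}\big)(Y_i-\hat\eps_i)}{\sum_\V\pi_iK_1\big(\frac{x-X_i}{H_x}\big)},\qquad
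\widehat Y_{s_0}=\hat r(X_{s_0})+\hat\eps_{s_0}.
\end{equation}

For $\ell=0$ this is the predictor of \cite{src}. Smoothing pseudo-responses built from an undersmoothed pilot is the idea of \cite{xiao}. Adding a kriged residual is regression kriging \cite{hengl}. Using fresh data at each iteration is borrowed from the golfing scheme of \cite{gross}.

\subsection*{A predictor for slowly mixing covariates}
Let $B$ be a cube of sites such that every translate of $B$ containing $s_0$ lies in $\In$. Let $A$ be a symmetric matrix indexed by $B$, with $0\preceq A\preceq I$, and put $\mu=\tr A$. For $p\in\{1,2^d,4^d,\dots\}$, let $P_p$ be the orthogonal projector onto the space of vectors $A^{1/2}(g(X_l))_{l\in B}$, where $g$ is constant on each of the $p$ dyadic cells. Put $A^{(p)}=A^{1/2}(I-P_p)A^{1/2}$.

For $i\in B$ with $A_{ii}>0$, take the largest $p\le\mu$ such that $A^{(p)}_{ii}\ge A_{ii}/2$, and predict $Y_i$ by
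\[
-\sum_{l\ne i}A^{(p)}_{il}Y_l\big/A^{(p)}_{ii}.
\]
Predict $0$ if there is no such $p$. Translating $B$ so that $i$ falls on $s_0$ gives one prediction of $Y_{s_0}$ for each $i$. Let $\check Y_{s_0}$ be their median with weights $A_{ii}/\mu$. The leave-one-out formula is Dubrule's \cite{dubrule}. Controlling such formulas through the sum of the leverages is in the spirit of \cite{fw}.

\section{Main results}\label{s3}
Let $\alpha(S,S')$ be the strong mixing coefficient between $(X_i)_{i\in S}$ and $(X_i)_{i\in S'}$. We use the following assumptions.
\begin{itemize}
\item[(H1)] The $X_i$ have a common density $f$, with $0<c_0\le f\le C$ on $D$. For $i\ne j$, the pair $(X_i,X_j)$ has a density bounded by $C$.
\item[(H2)] $\alpha(S,S')\le n^{-8d-5}$ for all $S,S'\subset\In$ at distance greater than $b$.
\item[(H3)] $K_1$ is Lipschitz, $c\,\mathbb I\{\|x\|\le1/2\}\le K_1(x)\le C\,\mathbb I\{\|x\|\le1\}$, and $c\le k'\pi_i\le C$.
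\item[(H4)] $\Lambda^\kappa\|w\|^2\le k\le\Lambda^{-\kappa}k'$, where $\kappa=6d+2N+34$.
\item[(H5)] $\eps_i=\sum_ja_j\eta_{i-j}$, where $\sum a_j^2\le C$ and the $\eta_j$ are i.i.d., centered, of variance one, with $\E e^{c\eta_0^2}\le2$.
\end{itemize}

\begin{remark}
\begin{enumerate}
\item The mixing conditions of \cite{src} bound the coefficient in (H2) by $Cn^{\tilde\beta}b^{-\theta}$ for some $\tilde\beta\ge1$. They give (H2) with $\Lambda=n^{O(1/\theta)}$. Under exponential mixing one can take $\Lambda\asymp(\log n)^{N+1}$.
\item (H5) covers every centered stationary Gaussian field with a spectral density and bounded variance, including long memory fields. It is not used in Theorem~\ref{t1}.
\end{enumerate}
\end{remark}

Let $e=w*\eps$ be the filtered noise, and put
\[
s=\max_{\In}|e_i|,\qquad \bar s^2=\sum_\V\pi_ie_i^2,\qquad M=1+\max_{\In}|\eps_i|,\qquad\bar\eps=\sum_\V\pi_i\eps_i .
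\]

\begin{theorem}\label{t1}
Under (H1)--(H4), whatever the noise, with probability at least $1-Cn^{-2}$,
\begin{align}
\sup_{x\in D}|\hat r(x)-r(x)-\bar\eps|&\le C\Big\{\Big(\frac k{k'}\Big)^{1/d}+\Big(\bar s+\frac s\Lambda\Big)\Big(\frac{\log n}k\Big)^{1/2}+\frac{\Lambda^{14}M}{\sqrt n}\Big\},\label{b1}\\
|\widehat Y_{s_0}-Y_{s_0}|&\le Cs+C\Lambda^{17}\|w\|\Big\{\Big(\frac k{k'}\Big)^{1/d}+\frac M{\sqrt n}\Big\}.\label{b2}
\end{align}
\end{theorem}

For the trivial filter and a bounded noise, the right side of \eqref{b1} is at most a constant times \eqref{old}. The shift $\bar\eps$ appears because an arbitrary noise can absorb a constant. Under (H5) with a bounded spectral density, it is $O((\log n/k')^{1/2})$ a.co.

From now on the noise is centered and second-order stationary, with variance at most $C$. Its kriging variance with nugget $t^2$ is
\[
V_L(t)=\min\Big\{\Var\Big(\sum_{|j|\le L}v_j\eps_j\Big)+t^2\|v\|^2:\ v_0=1\Big\}.
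\]
Since $V_L(t)/t^2$ is continuous and nonincreasing, and $t^2\le V_L(t)\le C+t^2$, the equations
\begin{equation}\label{tau}
\tau_L^2=V_L(\delta_L)=L^N\delta_L^{d+2}
\end{equation}
define unique positive numbers $\delta_L,\tau_L$. They satisfy $L^{-N/d}\le\delta_L\le CL^{-N/(d+2)}$.

\begin{corollary}\label{c1}
Assume (H1)--(H3), (H5) and $\Lambda^{7\kappa}\le n$. Let $L=\lfloor c_*(n/q)^{1/N}/3\rfloor$, $\ell=3L$ and $k'=\lfloor c_*n\rfloor$. There are $w$ and $k$ such that, for $d\ge2$,
\[
|\widehat Y_{s_0}-Y_{s_0}|=O(\Lambda^C\tau_L),\qquad \sup_D|\hat r-r-\bar\eps|=O(\Lambda^C\delta_L)\qquad a.co.
\]
For $d=1$ both bounds hold with the extra factor $1+n^{-1/2}/\delta_L$.
\end{corollary}

The next theorem uses none of (H1)--(H5). It involves only the pairwise coefficients $\alpha_j=\alpha(\{0\},\{j\})$. With $\Sigma$ the covariance matrix of the noise on $B$, put
\[
t_A^2=\min\{\|A^{1/2}\Sigma A^{1/2}\|,\ \tr(A\Sigma)/\mu\},\qquad \Theta_A=\frac1\mu\sum_{i,l}|A_{il}|\alpha_{i-l}.
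\]

\begin{theorem}\label{t2}
If $X$ is strictly stationary and $\mu\to\infty$, then, uniformly in $r$ and in the laws of the fields,
\[
(\check Y_{s_0}-Y_{s_0})^2=O_\PP\Big(\frac{|B|}\mu\big\{t_A^2+\mu^{-2/d}\Theta_A\big\}\Big).
\]
In particular, suppose that $\sum_j\alpha_j\le C$. If $B$ has side $3L\asymp n^{1/N}$ and $A=\delta_L^2(\Sigma+\delta_L^2I)^{-1}$, then $\check Y_{s_0}-Y_{s_0}=O_\PP(\tau_L)$ for every $d\ge1$.
\end{theorem}

\begin{theorem}\label{t3}
Let the $X_i$ be independent and uniform on $D$, let the noise be any stationary Gaussian field, and let $L=\max n_l$. Every predictor $Y^*$, even one that knows the covariance, satisfies
\[
\sup_r\PP\big(|Y^*-Y_{s_0}|\ge c\,\tau_L/\log^5n\big)\ge1/3.
\]
\end{theorem}

Thus, for any fixed stationary Gaussian noise and summable pairwise mixing, the best exponent of prediction is $\liminf_L\log(1/\tau_L)/\log L^N$. Under (H1) and exponential mixing, with $d\ge2$, the same exponent is reached a.co.

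The last result of this section says when the error can tend to zero a.co.\ at all. Integrals in $\lambda$ use the normalized Lebesgue measure on the torus $[-\pi,\pi]^N$.

\begin{theorem}\label{t4}
Let the noise be a fixed stationary Gaussian field with a Lipschitz spectral density $F$. Suppose that some estimator satisfies $\sup_D|r_n-r|=O(n^{-c})$ a.co. Then a predictor with $Y^*-Y_{s_0}\to0$ a.co.\ exists if and only if
\[
\lim_{t\downarrow0}\frac1{\log(1/t)}\int\frac{d\lambda}{F(\lambda)+t}=\infty .
\]
\end{theorem}

Theorem~\ref{t1} with the trivial filter supplies such an $r_n$. So does any uniform bound of the form \eqref{old} with $k$ and $k'/k$ growing as powers of $n$.

\section{Construction of a data-driven rule}\label{s4}
The filter in Corollary~\ref{c1} depends on the covariance. When the noise is itself mixing, as in \cite{src}, it can be chosen from the data.

Keep $\ell$ and $k'$ as in Corollary~\ref{c1}. Consider every integer $k\in[\Lambda^\kappa,\Lambda^{-\kappa}k']$ and every array $(z_j)_{|j|\le b}$ with entries in $n^{-4}\mathbb Z\cap[-n,n]$, extended by zero. For each, let $w$ minimize $\sum_{j,l}w_jw_lz_{j-l}$ among the filters satisfying (H4). This gives a list of at most $e^{7\Lambda}$ pairs $(w,k)$. Select the pair that minimizes
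\[
\mathrm{CR}(w,k)=\osc_\V\big(w*(Y-\tilde r_{2q}(X))\big)+\|w\|(\rho+n^{-1/2}),
\]
where $\osc$ is the maximum minus the minimum.

\begin{theorem}\label{t5}
In the setting of Corollary~\ref{c1}, suppose that $|\Cov(\eps_0,\eps_j)|\le n^{-6}$ for $|j|>b$. Then the selected predictor satisfies the bound on $|\widehat Y_{s_0}-Y_{s_0}|$ given there.
\end{theorem}

The extra condition holds when the noise has the mixing rate in (H2), by Davydov's inequality $|\Cov(U,U')|\le C\alpha^{1/2}\|U\|_4\|U'\|_4$.

\section{Two case studies}\label{s5}
In this section $L^N\asymp n$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
V_L(t)\ge\Big(\int\frac{d\lambda}{F+t^2}\Big)^{-1}.
\end{equation}

\subsection{A zero in the spectrum}
Let $F(\lambda)\asymp\|\lambda\|^{2a}$ with $2a>N$. Take $\chi$ smooth and supported in $(-1,1)^N$, with $\chi(0)=1$, and put $v_j=\chi(j/T)$. Summation by parts gives $|\hat v(\lambda)|\le C_JT^N(1+T\|\lambda\|)^{-J}$ for every $J$. Hence
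\begin{equation}\label{bump}
\|v\|^2\asymp T^N,\qquad \Var\Big(\sum v_j\eps_j\Big)\le CT^{N-2a}.
\end{equation}
Taking $T=t^{-1/a}$ and using \eqref{cs}, we get $V_L(t)\asymp t^{2-N/a}$ for $L^{-a}\le t\le1$. Therefore
\[
\delta_L\asymp n^{-a/(ad+N)},\qquad\tau_L\asymp n^{-(2a-N)/(2ad+2N)}.
\]

For example, let $N=d=2$ and let the noise be the discrete Laplacian of a Gaussian white noise. It is finitely dependent and $a=2$. The best rate in \eqref{old} is about $n^{-1/4}$, and the predictor of \cite{src} does not converge to $Y_{s_0}$. Up to the factor $\Lambda^C$, the method \eqref{pred} estimates $r$ uniformly at the rate $n^{-1/3}$ and predicts $Y_{s_0}$ at the rate $n^{-1/6}$.

\begin{theorem}\label{t6}
Let the noise be Gaussian with $F(\lambda)\asymp\|\lambda\|^{2a}$, $2a>N$, and let $\theta\ge0$. Over all $r$ and all stationary covariate fields with $\alpha_j\le|j|^{-\theta}$ for $j\neq0$, the minimax rate of prediction in probability is $n^{-\gamma}$, with $\gamma$ given by \eqref{gamma}. This holds up to constants if $\theta<N$, and up to a power of $\log n$ if $\theta\ge N$.
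\end{theorem}

The threshold $\theta=N$ implicit in Theorem~\ref{t2} is therefore sharp. The case $\theta=0$ gives a polynomial rate with no mixing at all.

\subsection{Mat\'ern noise under infill sampling}
Let $\eps_i=W(i/n^{1/N})$, where $W$ is a Gaussian Mat\'ern field of smoothness $\nu$. By the aliasing formula,
\[
cn^{-2\nu/N}\le F(\lambda)\le Cn^{-2\nu/N}\|\lambda\|^{-2\nu-N}.
\]
Use \eqref{cs}, and take for $v$ a fixed high power of the discrete Laplacian, normalized so that $v_0=1$. This gives $V_L(t)\asymp n^{-2\nu/N}+t^2$, whence
\[
\delta_L\asymp n^{-(1+2\nu/N)/(d+2)}+n^{-1/d},\qquad\tau_L\asymp n^{-\nu/N}+n^{-1/d}.
\]
For $\nu\le N/d$, the prediction rate is the same as if $r$ were known.

\section{Conclusion}\label{s6}
The rate at which a spatial response can be predicted is governed by \eqref{tau}. Apart from logarithms, the prediction error tends to zero exactly when $\delta_L$ is of smaller order than $L^{-N/(d+2)}$.

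Some limits should be stated. Theorem~\ref{t1} assumes a common covariate law on a cube, a Lipschitz kernel and an interior site. Under polynomial mixing it needs a much larger $\theta$ than \cite{src}, and Corollary~\ref{c1} loses a factor $n^{O(1/\theta)}$. We have not optimized the powers of $\Lambda$. For $d=1$, the a.co.\ bound has the optimal exponent only if $\delta_L\ge n^{-1/2-o(1)}$. Theorem~\ref{t2} has neither loss, but it holds in probability. The exact a.co.\ exponent for a given finite $\theta$ remains open.

\section{Appendix}
\subsection*{Technical lemmas}
Until the end of the proof of Theorem~\ref{t1}, we assume (H1)--(H4) and condition on the noise. Note that $n\ge\Lambda^{2\kappa}$. We write $g^\circ=g-\int gf$.

Partition $D$ into \emph{fine} dyadic cubes of side in $(n^{-2}/2,n^{-2}]$. A function of at most four variables in $D$ is \emph{tame} if it is bounded by $C$ and varies by at most $C/n$ on each product of fine cubes.

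There are $(4b+1)^N$ translates of the regular tiling of $\mathbb Z^N$ by cubes of side $4b+1$. The \emph{core} of a tile is the set of sites within distance $b$ of its center. It is at distance greater than $b$ from all other tiles. Let $S$ be the $\ell$-neighborhood of $I_1\cup\dots\cup I_t$ for some $0\le t\le2q$. Order the tiles that meet $\In$ lexicographically, or in reverse. Let $\F_l$ be generated by the observed covariates in $S$ and in the first $l$ tiles. Then $\tilde r_t$ is $\F_0$-measurable. Call a tile \emph{free} if its core is at distance greater than $b$ from $S$.

Let $\Omega_0$ be the event that the following holds for all these choices, every free tile $l$ and any four observed sites of its core. The conditional law, given $\F_{l-1}$, of the fine cubes containing the four covariates is within $1/n$ of the unconditional law, in $\ell^1$ norm.

For an event $G$ determined by the core, $\E|\PP(G|\F_{l-1})-\PP(G)|\le2n^{-8d-5}$ by (H2). There are at most $Cn^{8d}$ products of fine cubes and at most $Cn\Lambda^8\le n^2$ choices. By Markov's inequality, $\PP(\Omega_0^c)\le Cn^{-2}$. The event $\Omega_0$ does not depend on $(w,k)$.

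A bound holds \emph{with overwhelming probability} (w.o.p.) if the part of $\Omega_0$ where it fails has probability at most $n^Ce^{-\Lambda^2}$. We shall combine only polynomially many such bounds.

\begin{lemma}\label{l1}
For each free tile, let $\xi_l$ be a sum of at most $\Lambda$ terms $G(X_i,X_{i'})$, with $i,i'$ in the core. Suppose that each $G/R$ is tame and $\F_{l-1}$-measurable. Let $\E^*$ denote expectation with the functions $G$ held fixed. If each term has $\E^*$-mean zero and $\sum_l\E^*\xi_l^2\le V$, with $R,V$ deterministic, then for $x\ge1$
\[
\PP\Big(\Omega_0\cap\Big\{\Big|\sum\xi_l\Big|>C(\sqrt{Vx}+\Lambda Rx)\Big\}\Big)\le2e^{-x}.
\]
\end{lemma}
\noindent\textit{Proof.} There are at most $n$ tiles. On $\Omega_0$, tameness therefore gives $\sum|\E(\xi_l|\F_{l-1})|\le C\Lambda R$ and $\sum\E(\xi_l^2|\F_{l-1})\le V+C\Lambda^2R^2$. Freedman's inequality \cite{freedman} concerns martingales with increments bounded by $R'$. It bounds by $2\exp\{-y^2/(2V'+2R'y)\}$ the probability that the absolute value exceeds $y$ while the predictable variation is at most $V'$. Apply it to the increments $\xi_l-\E(\xi_l|\F_{l-1})$, with $R'=C\Lambda R$. \hfill$\square$

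\begin{lemma}\label{l2}
Let $g$ be tame and $\F_0$-measurable, with $\int|g|\le\upsilon\le C$ for a deterministic $\upsilon$. Let $(z_i)$ be deterministic and supported on observed sites at distance greater than $3b$ from $S$. On $\Omega_0$, except with probability $C\Lambda e^{-x}$,
\[
\Big|\sum z_ig^\circ(X_i)\Big|\le C\big\{\|z\|\sqrt{x\upsilon(1+\Lambda\upsilon)}+\Lambda x\max|z_i|\big\}.
\]
In particular the sum is at most $C\Lambda^3\|z\|$ w.o.p. If it has $m'$ terms, $|z_i|\le C/m'$ and $\upsilon\ge1/m'$, then it is at most $C\Lambda^3\sqrt{\upsilon/m'}$ w.o.p.
\end{lemma}
\noindent\textit{Proof.} With $g$ fixed, (H1) bounds the variances of the $g(X_i)$ by $C\upsilon$ and their covariances by $C\upsilon^2$. Lemma~\ref{l1} thus gives the bound for the sum over the cores of one tiling. Each site lies in a core for exactly $(2b+1)^N$ of the tilings, so averaging over tilings costs at most a factor $2^N$. For the last two claims take $x=\Lambda^2$. \hfill$\square$

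\begin{lemma}\label{l3}
Let $I$ be a set of $m'$ sites whose $\ell$-neighborhood lies in $\In$, at distance greater than $3b$ from $S$. Let $\pi$ be a probability on $I$ with $\pi_i\le C/m'$, and let bars denote $\pi$-means. Let $g$ be tame and deterministic, with $\int|g|\le\upsilon$ and $1/m'\le\upsilon\le C$. Let $\Delta$ be tame and $\F_0$-measurable. For an array $v$ of range $\ell$ with $|v_j|\le1$, put $T=v*\Delta^\circ(X)$ and
\[
\mathcal C(g,\Delta)=\sum_i\pi_i\sum_{|j|\le2b}v_j\Cov(g(X_i),\Delta(X_{i+j})),
\]
computed with $\Delta$ held fixed. Then, w.o.p., $\max_I|T_i|\le C\Lambda^3\|v\|$ and
\[
\Big|\sum_i\pi_ig(X_i)(T_i-\bar T)-\mathcal C(g,\Delta)\Big|\le C\Lambda^7\|v\|\sqrt{\upsilon/m'}.
\]
Moreover, there is a deterministic kernel $\Gamma$ with $|\Gamma|\le C\Lambda/\log n$ such that
\begin{equation}\label{ker}
\mathcal C(g,\Delta)=v_0\int g\Delta f+\iint g(x)\Gamma(x,x')\Delta(x')\,dx\,dx'.
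\end{equation}
\end{lemma}
\noindent\textit{Proof.} Formula \eqref{ker} follows from (H1), and the bound on $T_i$ from Lemma~\ref{l2}. The sum to be estimated equals $\sum\pi_ig^\circ(X_i)T_i-\bar T\sum\pi_ig^\circ(X_i)$. By Lemma~\ref{l2}, the second term is at most $C\Lambda^6\|v\|\sqrt{\upsilon/m'}$.

Split the first term according to the tiling for which $i$ is a center. There are at most $C\Lambda$ tilings. Fix one, and write $T_i=T_i^<+T_i^>+T_i^=$ according as $i+j$ lies in an earlier tile, a later tile or the tile of $i$.

The variable $T_i^<$ is predictable, and truncating it at $C\Lambda^3\|v\|$ changes nothing w.o.p., by Lemma~\ref{l2}. Apply Lemma~\ref{l1} with $R=\Lambda^3\|v\|/m'$ and $V=C\Lambda^6\|v\|^2\upsilon/m'$. It bounds the contribution of $T^<$ by $C\Lambda^6\|v\|\sqrt{\upsilon/m'}$. The reverse order gives the same bound for $T^>$.

The part $T_i^=$ consists of the terms with $|j|\le2b$. For each such $j$, shift the tiling so that $i$ and $i+j$ share a core. Lemma~\ref{l1} then bounds the sum of these terms, centered at their covariances, by $C\Lambda^3|v_j|\sqrt{\upsilon/m'}$. Summing over $j$ and over the tilings completes the proof. \hfill$\square$

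\medskip
Adding a constant to $r$ changes neither the pilot nor the errors in Theorem~\ref{t1}, so we assume $\int r=0$. Put
\[
Z_*=\rho+\Lambda^{14}(M+s)/\sqrt n,\qquad E=Z_*+\Lambda^{3d+9}s/\sqrt k .
\]
Let $\Pi$ denote Lebesgue averaging over the $p$ cells, and $y_t=\Pi r-\tilde r_t$.

\begin{lemma}\label{l4}
W.o.p., $\|y_{2q}\|_\infty+h\le CE$. For each deterministic $\phi$ with $|\phi|\le\Lambda$, we have $|\int\phi\,(r-\tilde r_{2q})|\le CZ_*$ w.o.p.
\end{lemma}
\noindent\textit{Proof.} Let $\nu=m/p$. By (H4), $\nu\ge ck\Lambda^{-5d-3}\ge\Lambda^{24}\|w\|^2$. In particular $h\ge1/n$. The function $u=r-\Pi r$ satisfies $|u|\le Ch$, and $(r-\tilde r_t)/(\|y_t\|_\infty+h)$ is tame.

\emph{Step 1: the recursion.} Equip the step functions with the scalar product of $L^2(dx)$. Let $\mathcal C_t$ be the form of Lemma~\ref{l3} for $I_t$, uniform weights and $v=w^t$. Define $\M_t$ and $\beta_t$ by $\langle g,\M_ty\rangle=\mathcal C_t(g,y)$ and $\langle g,\beta_t\rangle=\mathcal C_t(g,u)$. By \eqref{ker}, $|\beta_t|\le C\Lambda h$ and
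\begin{equation}\label{dec}
\M_ty=(\Pi f)\,y+\Gamma_ty,
\end{equation}
where $\Gamma_t$ has a kernel bounded by $C\Lambda/\log n$. Define $\xi_t$ by
\begin{equation}\label{rec}
y_t=(I-\M_t/\Lambda)y_{t-1}-(\beta_t+\xi_t)/\Lambda .
\end{equation}
Put $s_t=M$ for $t\le q$ and $s_t=s$ for $t>q$. Let $\omega_t=s_t+\|w^t\|(\|y_{t-1}\|_\infty+h)$ and $\omega=\max\omega_t$.

For a step function $g$, we have $\Lambda\langle g,y_{t-1}-y_t\rangle=m^{-1}\sum_{I_t}g(X_i)(R^t_i-\bar R^t)$. Apply Lemma~\ref{l2} to the part of $R^t$ that comes from the noise, and Lemma~\ref{l3} to the rest. For deterministic $g$ we get, w.o.p.,
\begin{equation}\label{xi}
|\langle g,\xi_t\rangle|\le C\Lambda^7\omega_t\|g\|_\infty/\sqrt m,\qquad\|\xi_t\|_\infty\le C\Lambda^7\omega_t/\sqrt\nu .
\end{equation}
The second bound uses the indicators of the cells, with $\upsilon=1/p$.

\emph{Step 2: products of the operators.} The form
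\[
m^{-1}\sum_{i,l\in I_t}w^t_{l-i}\Cov(g(X_i),y(X_l))
\]
is symmetric and nonnegative, because $w^t$ is positive definite. It differs from $\mathcal C_t$ by at most $C\Lambda b\,m^{1-1/N}$ pairs that cross the boundary of $I_t$, and by pairs at distance greater than $2b$. Pairs of the first kind have covariance at most $C\|g\|_2\|y\|_2$. Pairs of the second kind have covariance at most $4n^{-8d-5}p\|g\|_2\|y\|_2$.

Hence $\M_t$ is within $C\Lambda^2m^{-1/N}+n^{-2}\le C\Lambda^{-2}$ of a symmetric nonnegative operator. By \eqref{dec}, that operator has norm at most $\Lambda$. So $\|I-\M_t/\Lambda\|\le1+C/q$, and all the products
\[
P_{t,t'}=(I-\M_t/\Lambda)\cdots(I-\M_{t'+1}/\Lambda)
\]
have norm at most $C$.

Let $\phi$ be a step function and $\phi_{t'}=P_{t,t'}^*\phi$. By \eqref{dec},
\[
\|\phi_{t'-1}\|_\infty\le(1-c_0/\Lambda)\|\phi_{t'}\|_\infty+C\|\phi\|_2,
\]
so that $\|P_{t,t'}^*\phi\|_\infty\le C\Lambda\|\phi\|_\infty$.

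For $t\le q$, the form $\mathcal C_t$ is the covariance under $f$. Then $\M_t$ preserves the space of functions with zero integral, and is at least $c_0I$ on it. With $\vartheta=1-c_0/(2\Lambda)$, it follows that $\|P_{t,0}y_0\|_2\le C\vartheta^{t\wedge q}$ for all $t\le 2q$.

Now expand \eqref{rec}, and apply \eqref{xi} to the deterministic functions $P^*_{t,t'}\phi$. For $|\phi|\le\Lambda$ we obtain, w.o.p.,
\begin{equation}\label{smooth}
|\langle\phi,y_t\rangle|\le C(\Lambda\vartheta^{t\wedge q}+Z),\qquad Z=\Lambda^5h+\Lambda^{11}\omega/\sqrt m .
\end{equation}

\emph{Step 3: the supremum norm.} Apply \eqref{smooth} to the rows of $\Gamma_t$, and use \eqref{dec}--\eqref{xi}. Since $\Lambda^7\|w\|/\sqrt\nu\le\Lambda^{-5}$, we get
\[
\|y_t\|_\infty\le\vartheta\|y_{t-1}\|_\infty+\frac C\Lambda\big(\Lambda\vartheta^{(t-1)\wedge q}+Z+\Lambda^7s_t/\sqrt\nu\big).
\]
As $q\vartheta^{q-1}\le n^{-2}$ and $Z\ge1/n$, iteration gives
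\[
\|y_t\|_\infty\le C\begin{cases}\Lambda+Z+\Lambda^7M/\sqrt\nu,&t\le q,\\ Z+\Lambda^7(M+s)/\sqrt\nu,&t\ge q,\\ Z+\Lambda^7s/\sqrt\nu+M/n,&t=2q.\end{cases}
\]
The first two lines yield $\omega\le C(\Lambda+M+s+\|w\|Z)$. Insert this into the definition of $Z$. Since $\Lambda^{11}\|w\|/\sqrt m\le1/\Lambda$, we find $Z\le CZ_*$. The third line now proves the first claim. The second follows from \eqref{smooth} for $\Pi\phi$ and from $|\int\phi u|\le C\Lambda h$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{t1}}
Let $\Delta=r-\tilde r_{2q}$, let $v$ be $w$ with $w_0$ replaced by $0$, and put $T=v*\Delta^\circ(X)$ and $U=e+T$. On $\V\cup\{s_0\}$ we have $\eps_i-\hat\eps_i=U_i-\bar U+\bar\eps$. Writing $g_{x,H}=K_1((x-\cdot)/H)$, we deduce
\begin{align}
|\hat r(x)-r(x)-\bar\eps|&\le H_x+\frac{|\sum\pi_ig_{x,H_x}(X_i)(U_i-\bar U)|}{\sum\pi_ig_{x,H_x}(X_i)},\label{e1}\\
|\widehat Y_{s_0}-Y_{s_0}|&\le\sup_D|\hat r-r-\bar\eps|+|U_{s_0}-\bar U|.\label{e2}
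\end{align}
By Lemmas~\ref{l2} and~\ref{l4} and by (H4), w.o.p.,
\begin{equation}\label{T}
\|\Delta\|_\infty+\max_{\V\cup\{s_0\}}|T_i|\le C\Lambda^3\|w\|E\le C\Lambda^{17}\|w\|(\rho+M/\sqrt n)+Cs/\Lambda^5 .
\end{equation}

Fix a small $c_1$ and a large $C_1$. Let $(x,H)$ run over a grid of mesh $n^{-4}$ in $D\times[c_1\rho,C_1\rho]$. Each $g=g_{x,H}$ is tame, and $\int g\le\upsilon:=Ck/k'$. Also $\int gf\asymp H^d$, with constants that do not depend on $c_1,C_1$. Outside an event of probability $Cn^{-2}$, the following hold on the whole grid:
\begin{align*}
\Big|\sum\pi_ig^\circ(X_i)\Big|&\le C\upsilon\Lambda^3/\sqrt k,\\
\Big|\sum\pi_ig(X_i)(e_i-\bar e)\Big|&\le C\upsilon\big\{\bar s\sqrt{\log n/k}+\Lambda^2s/k\big\},\\
\Big|\sum\pi_ig(X_i)(T_i-\bar T)\Big|&\le C\upsilon\big\{Z_*+\Lambda^7\|w\|E/\sqrt k\big\}.
\end{align*}
The first two come from Lemma~\ref{l2}, the second with deviation level $(4d+7)\log n$. The third comes from Lemmas~\ref{l3} and~\ref{l4}. Indeed $v_0=0$, so \eqref{ker} gives $\mathcal C(g,\Delta)=\upsilon\int\phi\Delta$ for a deterministic $\phi$ with $|\phi|\le\Lambda$. Leaving the grid changes $g$ by at most $Cn^{-3}$. By \eqref{T}, the three bounds therefore extend to all $(x,H)$.

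The first bound gives $\sum\pi_ig_{x,H}(X_i)\asymp H^d$. By (H3), the ball of center $x$ and radius $H$ then contains at least $ck'H^d$ of the covariates in $\V$, and the ball of radius $H/2$ contains at most $Ck'H^d$. Taking $H=C_1\rho$ and $H=2c_1\rho$ shows that $c_1\rho\le H_x\le C_1\rho$ for all $x$.

So the denominator in \eqref{e1} is at least $c\upsilon$. By (H4), both $\Lambda^{3d+16}\|w\|/\sqrt k$ and $\Lambda^{14}\sqrt{k/n}$ are at most $1/\Lambda$, and \eqref{b1} follows. Then \eqref{b2} follows from \eqref{e2} and \eqref{T}. \hfill$\square$

\subsection*{Proof of Corollary~\ref{c1}}
Write $\delta=\delta_L$, $\tau=\tau_L$ and $\sigma_w^2=\Var e_0$. On any finite set of sites, with $A=\delta^2(\Sigma+\delta^2I)^{-1}$,
\begin{equation}\label{krig}
\min\{v^\top(\Sigma+\delta^2I)v:\ v_i=1\}=\delta^2/A_{ii},
\end{equation}
and the minimizer is $v_l=A_{il}/A_{ii}$. A cube $B$ of side $3L$ contains the $L$-neighborhoods of $L^N$ of its sites. Hence, on $B$,
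\begin{equation}\label{trace}
\mu=\tr A\ge L^N\delta^2/\tau^2=\delta^{-d}.
\end{equation}
Put $w_j=\mu^{-1}\sum_iA_{i,i+j}$. This is a filter because $A\succeq0$. It is the average of the recentered minimizers in \eqref{krig}, with weights $A_{ii}/\mu$. By convexity,
\[
\sigma_w^2+\delta^2\|w\|^2\le\delta^2|B|/\mu\le3^N\tau^2.
\]

Take $k=\lceil3^N\Lambda^\kappa\tau^2/\delta^2\rceil$. Since $1\le\tau^2/\delta^2=L^N\delta^d\le Cn^{2/3}$ and $\Lambda^{7\kappa}\le n$, (H4) holds and $\rho\le C\Lambda^\kappa\delta$. By (H5), $s\le C\tau\sqrt{\log n}$ and $M\le C\sqrt{\log n}$ with probability $1-O(n^{-2})$. Insert these bounds into Theorem~\ref{t1}. For $d\ge2$, use $\delta\ge n^{-1/d}\ge n^{-1/2}$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{t2}}
Draw $i\in B$ with probability $A_{ii}/\mu$. If the median errs by more than $x$, so do predictions of total weight at least $1/2$. By Markov's inequality and stationarity, it suffices to bound the error at the random site $i$ of the fixed cube $B$. That error is $(A^{(p)}Y)_i/A^{(p)}_{ii}$, for the selected $p$.

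For each $p$, write $r=g+u$, where $g$ is a step function, $\E u(X_0)=0$ and $|u|\le Cp^{-1/d}$. Then $A^{(p)}g(X)=0$. Since $|\Cov(u(X_0),u(X_j))|\le4\alpha_j\|u\|_\infty^2$,
\[
\E\|A^{(p)}u(X)\|^2\le\E\,u(X)^\top Au(X)\le Cp^{-2/d}\mu\Theta_A .
\]
The matrix $A^{1/2}(I-P_p)$ is independent of the noise. Its operator norm is at most $1$ and its squared Frobenius norm is at most $\mu$. Hence $\E\|A^{(p)}\eps\|^2\le\mu t_A^2$.

Fix $\zeta\in(0,1)$, and let $p_0$ be the largest power of $2^d$ not exceeding $\zeta\mu$. We have $A^{(p_0)}_{ii}\le A_{ii}$ and $\sum_i(A_{ii}-A^{(p_0)}_{ii})=\tr(AP_{p_0})\le p_0$. So $A^{(p_0)}_{ii}<A_{ii}/2$ has probability at most $2\zeta$. Also, $A_{ii}<\zeta\mu/|B|$ has probability at most $\zeta$.

Outside these two events the selected $p$ lies in $[p_0,\mu]$, and the squared error integrates to at most
\[
\frac{4|B|}{\zeta\mu^2}\sum_{p_0\le p\le\mu}\E\|A^{(p)}Y\|^2\le C_\zeta\frac{|B|}\mu\{t_A^2+\mu^{-2/d}\Theta_A\}.
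\]
This proves the first claim. For the second, note that $t_A\le\delta_L$. The inequality $|A_{il}|\le(A_{ii}+A_{ll})/2$ gives $\Theta_A\le\sum_{|j|\le3L}\alpha_j$. Conclude with \eqref{trace}. \hfill$\square$

\subsection*{Proof of Theorem~\ref{t3}}
Write $\delta=\delta_L$ and $\tau=\tau_L$, and note that $n\le L^N\le Cn$. Fix a Lipschitz function $\psi$ on $D$ with $|\psi|\le1$ and $\int\psi=0$, zero on the boundary and nonzero almost everywhere. Let $\varsigma^2=\int\psi^2$. For a partition into $p=h^{-d}$ cells $Q$, let $\psi_Q$ be the copy of $\psi$ on $Q$. The function $r=\sum\beta_Q\psi_Q$ is $1$-Lipschitz if all $|\beta_Q|\le ch$.

\emph{Case 1: $L^N\delta^d\le\log^3n$.} Then $\tau\le n^{-1/d}\log^5n$. Take $100n\le p\le Cn$ and $\beta_Q=\pm ch$ with independent fair signs. With probability at least $0.9$, the cell $Q$ of $X_{s_0}$ contains no other covariate and $|\psi_Q(X_{s_0})|\ge c$. The sign of $\beta_Q$ is then independent of the data and of the noise. So the error is at least $cn^{-1/d}$ with probability at least $0.45$.

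\emph{Case 2: $L^N\delta^d>\log^3n$.} Let $A=\delta^2(\Sigma+\delta^2I)^{-1}$ on $\In$. By \eqref{krig}, $A_{ii}\le\delta^2/\tau^2\le\log^{-3}n$ and $\tr A\le\delta^{-d}$. Take $p$ between $\delta^{-d}\log^2n$ and a constant multiple of it, so that $p\le n$. Let the $\beta_Q$ be independent $\mathcal N(0,t^2)$, with $t=h/\log n$. Then $c\delta/\log^3n\le t\le\delta$, and $r$ is $1$-Lipschitz with probability $1-o(1)$. Given $X$, the vector $Y$ is Gaussian with covariance $\Sigma+t^2\Psi\Psi^\top$, where $\Psi_{iQ}=\psi_Q(X_i)$.

Let $\lambda_Q=\sum_{X_i\in Q}A_{ii}$. We have $\E\exp(\lambda_Q\log^3n)\le n^{e-1}$. Hence all $\lambda_Q\le5/\log^2n$, with probability $1-o(1)$. Condition on an assignment of sites to cells with this property.

The columns $z_Q$ of $A^{1/2}\Psi$ are then independent, and $\sum\E z_Qz_Q^\top=\varsigma^2A$. For independent centered variables $\psi_i$ bounded by one, $\E(\sum x_i\psi_i)^4\le3\|x\|^4$. By the Cauchy--Schwarz inequality,
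\[
\E\|z_Q\|^2(x^\top z_Q)^2\le3\lambda_Q\sum_{X_i\in Q}(A^{1/2}x)_i^2 .
\]
Thus $\|\sum\E(z_Qz_Q^\top)^2\|\le15/\log^2n$.

We use the matrix Bernstein inequality \cite[Theorem~1.4]{tropp}. For independent centered symmetric $n\times n$ matrices $W_Q\preceq RI$ with $\|\sum\E W_Q^2\|\le V$, it states that
\[
\PP\Big(\lambda_{\max}\Big(\sum W_Q\Big)\ge x\Big)\le n\exp\{-x^2/(2V+2Rx/3)\}.
\]
Take $W_Q=\E z_Qz_Q^\top-z_Qz_Q^\top$, $R=5/\log^2n$ and $x=\varsigma^2/2$. With probability $1-o(1)$ we get $A^{1/2}\Psi\Psi^\top A^{1/2}\succeq\varsigma^2(A-I/2)$. Equivalently, $\Psi\Psi^\top\succeq\frac{\varsigma^2}2(I-\Sigma/\delta^2)$. Therefore
\[
\Sigma+t^2\Psi\Psi^\top\succeq\frac{\varsigma^2t^2}{2\delta^2}(\Sigma+\delta^2I).
\]
The conditional variance of $Y_{s_0}$ given the data is the minimum of the quadratic form on the left over $v_{s_0}=1$. It is thus at least $c\tau^2/\log^6n$. The conditional law is Gaussian, so any predictor errs by at least $c\tau/\log^3n$ with probability at least $1/2-o(1)$. \hfill$\square$

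\subsection*{Proof of Theorem~\ref{t4}}
Put $J(t)=\int(F+t)^{-1}d\lambda$.

\emph{Sufficiency.} We may assume $c\le1$ in the rate of $r_n$. Take $\ell=\lfloor n^{c/(2N)}\rfloor$ and $t=\ell^{-1/3}$. The Fej\'er mean $G$ of degree $\ell$ of $(F+t)^{-1}$ differs from that function by $O(t^{-2}\log\ell/\ell)=o(1)$. So $0\le G\le2/(F+t)$.

The filter $w$ with transform $G/J(t)$ therefore has $\sigma_w^2\le4/J(t)=o(1/\log n)$, and $e_{s_0}\to0$ a.co. The predictor
\[
r_n(X_{s_0})-\sum_{j\ne0}w_j\{Y_{s_0+j}-r_n(X_{s_0+j})\}
\]
errs by at most $|e_{s_0}|+(2\ell+1)^N\sup|r_n-r|$, which tends to zero a.co.

\emph{Necessity.} Suppose that $J(t)\le C\log(1/t)$ for arbitrarily small $t$. The set $\{F\le t\}$ has measure at most $2tJ(t)$. Let $v$ be supported on $\In$, with $n\le t^{-1/2}$ and $v_{s_0}=1$. Since $|\hat v|^2\le n\|v\|^2$, that set carries at most half of $\int|\hat v|^2$. Hence $\int|\hat v|^2F\ge t\|v\|^2/2$, and
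\[
3\int|\hat v|^2F\ge\int|\hat v|^2(F+t)\ge1/J(t).
\]
So even when $r$ is known, $Y_{s_0}$ has conditional variance at least $c/\log(1/t)$. Every predictor then has $\PP(|Y^*-Y_{s_0}|>x)\ge ct^{Cx^2}$. This applies to $\lfloor t^{-1/(2N)}\rfloor$ cubic boxes. For small $x$, the series over $\mathbf n$ diverges. \hfill$\square$

\subsection*{Proof of Theorem~\ref{t5}}
In the proof of Theorem~\ref{t1}, replace the deviation level $(4d+7)\log n$ by $\Lambda^2$. This leaves \eqref{b2} and \eqref{T} unchanged, and they now hold w.o.p. As $\Omega_0$ is common to all pairs, they hold on the whole list with probability $1-O(n^{-2})$. By (H5), so do $s\le C\Lambda\sigma_w$ and $M\le\Lambda$.

Choose $2\Lambda^2$ sites of $\V$ at mutual distances greater than $2\ell+b$. This is possible because $k'/(4\ell+2b+1)^N\ge c\Lambda^3$. Pair them and form the $\Lambda^2$ differences of $e$. Values of $e$ at two of these sites have covariance at most $n^{-4}$ in absolute value. So if $\sigma_w\ge1/n$, the covariance matrix of the differences lies between $\sigma_w^2I$ and $3\sigma_w^2I$.

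The Hanson--Wright inequality \cite{rv} states that
\[
\PP(|\eta^\top G\eta-\tr G|>x)\le2\exp\{-c\min(x^2/\|G\|_F^2,\ x/\|G\|)\}.
\]
Apply it to the sum of the squared differences, passing to the limit from finite sums in (H5). It gives $\osc_\V e\ge\sigma_w/2$, except with probability $2e^{-c\Lambda^2}$. This also survives the union over the list.

Put $W=\|w\|(\rho+n^{-1/2})$. By \eqref{T}, the oscillation in $\mathrm{CR}$ differs from $\osc_\V e$ by at most $C(\Lambda^{18}W+\sigma_w/\Lambda^4)$. Hence $\mathrm{CR}$ and $\sigma_w+W$ agree within a factor $C\Lambda^{18}$. By \eqref{b2}, the error of the selected predictor is at most $\Lambda^C\min(\sigma_w+W)$, the minimum being over the list.

Finally, take $k$ as in the proof of Corollary~\ref{c1}, and let $z$ be the rounded true covariance. The quadratic forms of $z$ and of the covariance differ by at most $n^{-2}$ on filters. The corresponding $w$ thus has $\sigma_w^2\le3^N\tau_L^2+2n^{-2}$ and $\|w\|\le C\tau_L/\delta_L$. So $\sigma_w+W\le\Lambda^C\tau_L(1+n^{-1/2}/\delta_L)$. \hfill$\square$

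\subsection*{Proof of Theorem~\ref{t6}}
For $\theta\ge N$, use Theorem~\ref{t2} with $\Theta_A\le C\log n$, and Theorem~\ref{t3}. Now let $\theta<N$ and $T=\lceil n^{2/(2ad+2N+d(N-\theta))}\rceil$. Then
\begin{equation}\label{bal}
T^{-2a}\asymp(T^N/n)^{2/d}\,T^{N-\theta},\qquad T^{N/2-a}\asymp n^{-\gamma}.
\end{equation}

\emph{Upper bound.} Take $|B|\asymp n$. Let $A$ project onto the span of $\mu\asymp n/T^N$ disjointly supported translates of the array in \eqref{bump}. Then $t_A^2\le CT^{-2a}$ and $\Theta_A\le\sum_{|j|\le2T}\alpha_j\le CT^{N-\theta}$. Apply Theorem~\ref{t2} and \eqref{bal}.

\emph{Lower bound.} Divide $D$ into $p=h^{-d}\asymp n/T^N$ cells, with a large implied constant. Tile the lattice by cubes of side $T$, with a uniform random shift. Give each tile an independent label, uniform among the centers of the cells. Mark each site independently with probability $T^{-\theta/2}$. Let $X_i$ be the label of its tile if $i$ is marked, and $0$ otherwise.

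This field is stationary. The law of $(X_0,X_j)$ differs from the product law only when both sites are marked and share a tile. So $\alpha_j\le T^{-\theta}\mathbb I\{|j|<T\}\le|j|^{-\theta}$ for $j\ne0$.

Let $r=\sum\beta_Q\psi_Q$, where $\psi_Q$ is now the tent function equal to $1$ at the center of $Q$ and to $0$ on its boundary. Let the $\beta_Q$ be independent and uniform on $[-ch,ch]$.

Put $J=\lceil a\rceil$, and take a cube made of $J^N$ tiles that contains $s_0$. With probability at least $0.95$, none of these tiles shares its label with another tile meeting $\In$. By the law of large numbers, each has at least $T^{N-\theta/2}/2$ marked sites, with probability $1-o(1)$. Likewise, the empirical moments of $(i-s_0)/T$ over its marked sites approach those of the uniform law on the corresponding unit cube.

Consider the matrix of the limiting moments with exponents in $\{0,\dots,J-1\}^N$. It is a tensor product of invertible matrices, since a polynomial of degree less than $J$ with zero integral on $J$ adjacent intervals is zero. By compactness, its inverse is bounded uniformly in the shift.

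Hence, with probability at least $0.9$, there is a vector $z$ with the following properties. It is constant on the marked sites of each chosen tile and zero elsewhere. It satisfies
\[
\sum|z_i|\le C,\qquad\max|z_i|\le CT^{\theta/2-N}.
\]
Finally, $x=z-\mathbb I_{\{s_0\}}$ annihilates all polynomials of degree less than $J$. By Taylor's formula, $|\hat x(\lambda)|\le C\min(1,T\|\lambda\|)^a$. With $\Sigma$ the covariance matrix on $\In$, we get
\[
x^\top\Sigma^{-1}x=\sup_v\frac{(v^\top x)^2}{v^\top\Sigma v}\le\int\frac{|\hat x|^2}F\le CT^{2a-N}.
\]

Condition on such a configuration, and put $y=c'T^{N/2-a}$. Shift the $J^N$ relevant coefficients $\beta_Q$ so that $r(X)$ increases by $yz$, and shift the noise by $-yx$. This leaves the data unchanged and increases $Y_{s_0}$ by $y$.

By \eqref{bal}, each coefficient moves by at most $Cc'h$. Also $y^2x^\top\Sigma^{-1}x\le Cc'^2$. For small $c'$, the shift therefore moves the law of $(\beta,\eps)$ by at most $1/5$ in total variation. The event $\{|Y^*-Y_{s_0}|<y/2\}$ is disjoint from its shift, so its conditional probability is at most $3/5$. Every predictor thus errs by at least $y/2\asymp n^{-\gamma}$ with probability at least $0.36$. \hfill$\square$

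\end{document}
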